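\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\XX}{\mathbb X}
\newcommand{\UU}{\mathbb U}
\newcommand{\WW}{\mathbb W}
\newcommand{\DD}{\mathbb D}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\CU}{\mathrm{CU}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\one}{\mathbf 1}
\newcommand{\tO}{\tilde{\mathcal O}}

\begin{document}
\title{Scale-Free Bayesian MPC: Near-Optimal Regret and Safety Bounds for Linearly Parametrized Systems under Any Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian model predictive control (MPC) draws a model from the posterior before each learning episode and runs the controller designed for it. Existing guarantees for this scheme deteriorate with the size of the parameters and regressors. This paper removes that dependence. We consider episodes of length $T$ and dynamics that are affine in $d$ unknown parameters, with additive noise of known log-concave density. For every prior, every measurable control law and every known return in $[0,1]$, exact posterior sampling has Bayesian regret $\tO(d\sqrt N+Td^2)$ over $N$ episodes, relative to the same law with the true parameters. If that law satisfies the state constraints almost surely, the expected number of unsafe episodes under the prior is $\tO(Td^2)$. The hidden factors are logarithmic in the dimensions, $T$ and $N$, and depend on nothing else. No boundedness, Lipschitz, stability or excitation condition is placed on the system or the controller. Lower bounds show that no algorithm improves either rate on this problem class by more than logarithmic factors.
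\end{abstract}

\section{INTRODUCTION}

Learning-based control is most valuable when little is known about a plant. Gains may be uncertain by orders of magnitude, the open loop may be unstable, and the region that the closed loop will visit may be unknown. In constrained applications, the cost of learning in this situation has two parts: lost performance and trials that violate the constraints.

Reinforcement learning (RL) quantifies the first part through regret bounds. For posterior sampling in continuous spaces, \cite{Osband} assumes bounded dynamics and a Lipschitz continuous value function. With Gaussian noise, the Lipschitz condition can be avoided, both for optimistic planning~\cite{Kakade} and for posterior sampling~\cite{Fan}. Unbounded state spaces are treated in~\cite{Flynn} for Gaussian process priors with bounded kernels. Arguments based on the Hellinger distance give variance-dependent bounds that are nearly independent of the horizon~\cite{Wang}. Arbitrary priors have been handled for linear bandits with norm bounds~\cite{Hamidi} and for tabular and linear mixture models~\cite{Goo}. For linear-Gaussian bandits, \cite{Zhu} confines the prior scale, up to logarithms, to an additive term.

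The bounds for continuous control all retain the scale of the problem, through an information gain, a covering number or an eluder dimension. For example, the finite-dimensional bound of~\cite{Kakade} contains the factor $\log(1+B^2\|W\|^2/\sigma^2)$, where $B$ bounds the features, $W$ is the parameter and $\sigma$ is the noise level. This logarithm can be exponential in the horizon for polynomial dynamics, and its expectation can be infinite for heavy-tailed priors. The usual estimation tool cannot dispense with it, since nontrivial scale-invariant self-normalized bounds fail for general adaptive regressors in dimension two and higher~\cite{Chen}.

Constraints are commonly handled by model predictive control (MPC), see~\cite{Hewing} for learning-based variants. Violations can be avoided when a conservative fallback policy is available~\cite{Wendl}, and bounded cumulative violation is known for posterior sampling in strictly feasible tabular problems~\cite{Kalagarla}. Wabersich and Zeilinger combined MPC with posterior sampling, without a fallback policy~\cite{WZ0,WZ}. In~\cite{WZ} they bound the regret and the number of unsafe episodes by $\tO(\sqrt N)$. Their analysis uses two assumptions. The first is Lipschitz continuity of the closed-loop value function, for which they obtain a constant that is in general exponential in the horizon. The second is boundedness of the mean dynamics and reward, which even a linear model satisfies only after modification. This raises the question of whether any such property is needed.

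\paragraph*{Contributions}
We show that, for linearly parametrized systems with known log-concave noise, the Bayesian cost of learning is bounded in terms of the dimensions and the horizon alone. Theorem~\ref{thm:main} compares each single episode with the closed loop under the true parameters, uniformly over all priors, regressors and control laws. Section~\ref{sec:regret} deduces the regret bound $\tO(d\sqrt N+Td^2)$ for returns in $[0,1]$. Section~\ref{sec:unsafe} deduces the bound $\tO(Td^2)$ on the expected number of unsafe episodes when the control law is safe for the true parameters. Section~\ref{sec:lower} shows that both bounds are optimal over this class up to logarithms, among all algorithms. The main new tool is a pivoting argument, which shows that posterior sampling finds the relevant scales of the regressors in a time that does not depend on their range.

\subsection{Preliminaries}
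\emph{Notation:} The letters $C,c>0$ denote universal constants whose values may change between occurrences. The Euclidean norm is $|\cdot|_2$. For probability laws $P,Q$ we write $\TV(P,Q)$ for the total variation distance and $H^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance.

We consider systems of the form
\begin{equation}\label{eq:system}
 y(t)=f(t,x(t),u(t))+\Phi(t,x(t),u(t))\,\theta+w(t),\qquad t=0,\dots,T-1 .
\end{equation}
The measurement $y(t)\in\RR^n$ consists of the successor state $x(t+1)$ and, if the reward is unknown, a reward signal $r(t)$. Inputs are restricted to a set $\UU$, and states should remain in a Borel set $\XX$. The parameter $\theta\in\RR^d$ is unknown. We call the $n\times d$ matrix $\Phi$ the \emph{regressor}.

\begin{assumption}\label{ass}
The maps $f$ and $\Phi$ are known and Borel measurable. The noise $w(t)$ is i.i.d.\ with a known log-concave density $p$ on $\RR^n$. Every episode starts from a fresh draw $x(0)$ from a fixed law. The parameter, the initial states and the noise are independent.
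\end{assumption}

This includes Gaussian noise with any nonsingular covariance, and uniform or truncated Gaussian noise on a convex body.

\section{BAYESIAN MPC}

\subsection{Model-based control laws}
A control law is a Borel map $u(t)=\pi(t,x(t);\vartheta)\in\UU$, where $\vartheta$ is the parameter of the prediction model. The cautious MPC of~\cite{WZ} is the motivating case. It maximizes the reward predicted by the noise-free model, minus a penalty on violations of tightened state constraints, and applies the first optimal input. Robust and stochastic MPC, short prediction horizons, and solvers that return local optima also define such maps, provided that ties are broken measurably. We do not require $\pi$ to be continuous or optimal.

A trajectory is $Z=(x(0),u(0),y(0),\dots,u(T-1),y(T-1))$. Its law is denoted by $P_\theta^\vartheta$ when the plant has parameter $\theta$ and the controller uses $\vartheta$.

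\subsection{Reinforcement learning problem}
The parameter $\theta$ is drawn once from a known prior, which may be any Borel probability measure on $\RR^d$. Episodes $e=1,2,\dots$ produce trajectories $Z_e$. The benchmark is the \emph{oracle trajectory} $Z^*$. Given $\theta$, it has law $P_\theta^\theta$ and is independent of the learning process. For a return $R$, the cumulative regret and the expected number of unsafe episodes are
\begin{equation}
 \CR(N)=\sum_{e=1}^N\EE[R(Z^*)-R(Z_e)],\qquad
 \CU(N)=\sum_{e=1}^N\PP(Z_e\text{ is unsafe}).
\end{equation}
A trajectory is unsafe if one of its realized states lies outside $\XX$. All probabilities and expectations include the draw of $\theta$.

\subsection{Bayesian MPC algorithm}
Algorithm~\ref{alg} is the scheme of~\cite{WZ0,WZ}, without modification. The data before episode $e$ are $\DD_e=(\theta_i,Z_i)_{i<e}$.

\begin{algorithm}[h]
\KwData{Model~\eqref{eq:system}, control law $\pi$, prior}
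\For{$e=1,2,\dots$}{
 draw $\theta_e$ from the posterior of $\theta$ given $\DD_e$\;
 run one episode with $u(t)=\pi(t,x(t);\theta_e)$ and record $Z_e$\;}
\caption{Bayesian MPC}\label{alg}
\end{algorithm}

Given $\DD_e$, the sample $\theta_e$ has the law of $\theta$ and is independent of $(\theta,Z^*)$. Hence, for every bounded function $g$, which may also depend on $\DD_e$,
\begin{equation}\label{eq:match}
 \EE[g(\theta,Z^*)\mid\DD_e]=\EE\Big[\int g(\theta_e,z)\,P_{\theta_e}^{\theta_e}(dz)\Bigm|\DD_e\Big].
\end{equation}

\section{ANALYSIS}

Throughout, $\Lambda=\log(3ndTN)$. The main result concerns a single episode.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and apply Algorithm~\ref{alg} with any prior and any control law. For every $N\ge1$ and every measurable $g$ with values in $[0,1]$,
\begin{equation}\label{eq:main}
 \big|\EE g(\theta_N,Z_N)-g^*\big|\le C\left(d\Lambda\sqrt{\frac{g^*}{N}}+\frac{Td^2\Lambda^2}{N}\right),
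 \qquad g^*=\EE g(\theta,Z^*).
\end{equation}
\end{theorem}

The function $g$ may be a normalized return, or the indicator of a constraint violation, of an infeasible MPC problem, or of a cost exceeding a threshold. The proof is given in Appendices~\ref{app:tools}--\ref{app:main}. We first describe its structure.

\subsection{How posterior sampling finds the scale}
Past measurements confine $\theta$ to a membership set. We call a regressor \emph{covered} if its prediction varies over this set by at most a polynomial multiple of the noise. Up to the first uncovered regressor, an episode behaves like one from a bounded problem. This part is handled by likelihood bounds~\cite{Zhang,Wang}, the transfer of confidence sets to posterior samples~\cite{Russo}, and uncertainty-weighted Gram matrices~\cite{He}. The split into known and unknown parts of a trajectory goes back to~\cite{Kearns}.

The difficulty is to bound the probability of meeting an uncovered regressor. A volume argument counts how often the membership set can be halved, and that count is the logarithm of the scale. We instead use that the samples $\theta_e$ are conditionally identically distributed in the sense of~\cite{Berti}. To illustrate this, let $n=d=T=1$ and let $q_e$ be the probability that the oracle regressor is larger in magnitude than all regressors seen before episode $e$. The next regressor is a conditionally independent copy of the oracle regressor. By symmetry and Jensen's inequality, $q_{e+1}\le q_e-q_e^2/2$, and so $q_e\le2/e$ for every prior.

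For $d>1$, regressors have no natural order. We sort them into $d$ levels, each of which is ordered, and one final level. Observing a regressor promotes every smaller regressor of the same level, and no regressor is ever demoted. A regressor at the final level is within a factor $5^d$ of being covered, and the volume argument removes this factor with $\mathcal O(d^2)$ cuts. Repeating the procedure for successive time steps gives the term $Td^2$.

\subsection{Regret bounds}\label{sec:regret}
\begin{theorem}\label{thm:regret}
Under the conditions of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[(a)] If $R$ is a known function of the trajectory with values in $[0,1]$, then
\[ \CR(N)\le C\big(d\Lambda\sqrt N+Td^2\Lambda^3\big). \]
\item[(b)] Let $R=\sum_{t<T}\ell(t,x(t),u(t);\theta)$, where $\ell$ is the component of $f+\Phi\theta$ that belongs to $r(t)$. Suppose that the reward noise has mean zero and variance $\sigma_R^2$, and that $|\ell|\le c_R$ for all parameters in the support of the prior. Then
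\[ \CR(N)\le C\big((Tc_R+\sigma_R\sqrt T)\,d\Lambda\sqrt N+c_RT^2d^2\Lambda^3\big). \]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:cor}. Only quantities measured in units of reward appear in (b). Unlike in~\cite{WZ}, the return contains no slack penalty, since safety is bounded directly.

\subsection{Bounding the expected number of unsafe episodes}\label{sec:unsafe}
\begin{theorem}\label{thm:unsafe}
Under the conditions of Theorem~\ref{thm:main}, let $\alpha=\PP(Z^*\text{ is unsafe})$. Then
\[ \CU(N)\le\alpha N+C\big(d\Lambda\sqrt{\alpha N}+Td^2\Lambda^3\big). \]
If $\alpha=0$, then episode $N$ is unsafe with probability at most $CTd^2\Lambda^2/N$.
\end{theorem}
The proof is in Appendix~\ref{app:cor}. The case $\alpha=0$ corresponds to the hypothesis of zero expected oracle slack in~\cite{WZ}. There the bound is of order $\sqrt N$ and requires a constraint tightening and a large penalty weight. Here these design parameters matter only through $\alpha$.

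\subsection{Lower bounds}\label{sec:lower}
A learning algorithm is any rule, possibly randomized, that selects each input from past measurements. It may use the model and the prior.

\begin{theorem}\label{thm:lower}
Let $d,T\ge1$. There are problems satisfying Assumption~\ref{ass}, with $n=1$, bounded noise and finite $\UU$, for which the following hold.
\begin{enumerate}
\item[(a)] On one such problem $\alpha=0$, and for every learning algorithm the first $\lceil cTd^2\rceil$ episodes are all unsafe with probability at least $1/6$.
\item[(b)] For each $N$ there is such a problem, with a known return in $[0,1]$, on which every learning algorithm has $\CR(N)\ge c\min\{N,\,d\sqrt N+Td^2\}$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:lower}. The term $d\sqrt N$ is the familiar cost of a linear bandit~\cite{Dani}. The term $Td^2$ is therefore, up to logarithms, the exact worst-case price of having no bound on the scale. In particular, a bound for this class cannot be both scale-free and nearly horizon-free in the sense of~\cite{Wang}.

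\begin{remark}
Linearity in $\theta$ cannot simply be dropped. Let $x(1)=3-3\kappa((u-\theta)/\lambda)+w$, where $|w|\le1$ and $\kappa$ is a smooth function supported in $[-1,1]$ with $\kappa(0)=1$. Let $\theta$ be uniform on $[0,1]$ and $\XX=[-1,1]$. The input $u=\theta$ is safe. Until an input falls within $\lambda$ of $\theta$, the states are unsafe and do not depend on $\theta$. Every algorithm therefore fails in all of the first $N$ episodes with probability at least $1-2N\lambda$.
\end{remark}

\section{EXAMPLES}

\subsection{Linear and polynomial plants}
Let $x(t+1)=Ax(t)+Bu(t)+w(t)$ with $n$ states and $m$ inputs, where $A$ and $B$ depend measurably on uncertain physical quantities. Taking $\theta$ to be the entries of $(A,B)$ gives~\eqref{eq:system} with $d\le n(n+m)$. A nonlinear dependence on the physical quantities only changes the prior. The thermal network of~\cite{WZ} is of this form after adding constant offsets, and Theorems~\ref{thm:main} and~\ref{thm:unsafe} apply to it without truncating the Gaussian prior or the states. They apply equally to polynomial plants with unknown coefficients, whose states may grow doubly exponentially within an episode.

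\subsection{An unknown gain}
Let $T=1$, $x(0)=3$ and $x(1)=\theta u+w$ with $\theta>0$ and $\XX=[2,4]$. Let $w$ be uniform on $[-1,1]$. The law $\pi=3/\vartheta$ is safe for the true gain. Theorem~\ref{thm:unsafe} gives $\CU(N)\le C\log^3(3N)$ for every prior, however many orders of magnitude it spans.

No algorithm has a comparable guarantee for each fixed $\theta$. Fix an algorithm and $N$. By Lemma~\ref{lem:chain} below and dominated convergence, the law of the first $N$ episodes converges in total variation, as $\theta\downarrow0$, to the law for $\theta=0$. Under that law every episode is unsafe. The supremum over $\theta>0$ of the expected number of unsafe episodes is thus $N$. Theorem~\ref{thm:main} therefore cannot be obtained by averaging a worst-case bound over the prior.

\section{CONCLUSION}
For linearly parametrized systems with known log-concave noise, Bayesian MPC needs neither regularity of the controller nor bounds on the dynamics. Its regret for bounded returns is $\tO(d\sqrt N+Td^2)$, and a control law that is safe for the true parameters is learned with $\tO(Td^2)$ unsafe episodes in expectation. Both rates are optimal over this class up to logarithms. The results require exact posterior samples and resets between episodes, and they hold on average over the prior. Smaller classes, such as linear time-invariant plants, may admit a better dependence on $d$ and $T$.

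\appendices
\section{PROOFS}

\subsection{Hellinger distance and log-concave noise}\label{app:tools}
We use that $H$ is a metric, that $H^2\le\TV\le\sqrt2H$, and that $H^2$ is jointly convex and does not increase under measurable maps. For $0\le g\le1$, the triangle inequality in $L^2$ gives
\begin{equation}\label{eq:hell}
 \big|\sqrt{\EE_Pg}-\sqrt{\EE_Qg}\big|\le\sqrt2\,H(P,Q),\qquad\text{and hence}\qquad \EE_Qg\le2\EE_Pg+4H^2(P,Q).
\end{equation}
The next lemma is a truncated form of a known subadditivity property~\cite{Jayram,Foster}.

\begin{lemma}\label{lem:chain}
Let $P,Q$ be the laws of two finite sequential experiments with the same initial law and the same rules for inputs and stopping. Let $h_t^2$ be the squared Hellinger distance between the conditional laws of observation $t$ given the past, with $h_t=0$ after stopping. Then $H^2(P,Q)\le12\,\EE_P\min\{1,\sum_th_t^2\}$.
\end{lemma}
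\begin{proof}
Let $\sigma$ be the first $t$ with $\sum_{s\le t}h_s^2>1$, or $\infty$ if there is none. Put $G_t=h_t^2\one\{t<\sigma\}+\one\{t=\sigma\}$, so that $G=\sum_tG_t\le2\min\{1,\sum_th_t^2\}$. Let $P_t,Q_t$ be the laws of the past of observation $t$, and let $A_t=\int_{\{\sigma\ge t\}}\sqrt{dP_tdQ_t}$. Then $A_0=1$, and integrating out observation $t$ gives $A_{t+1}=A_t-\int G_t\sqrt{dP_tdQ_t}$. The final $A_t$ is at most $1-H^2$. By Cauchy--Schwarz, $H^2\le\sqrt{\EE_PG\,\EE_QG}$. Applying~\eqref{eq:hell} to $G/2$ gives $\sqrt{\EE_QG}\le\sqrt{\EE_PG}+2H$. Hence $H\le(1+\sqrt2)\sqrt{\EE_PG}$, which implies the claim.
\end{proof}

Let $h(v)$ be the Hellinger distance between the laws of $w$ and $w+v$. The function $h$ is even and subadditive.

\begin{lemma}\label{lem:noise}
Let $0<\delta<1$, $L=3n+2\log(1/\delta)$ and $\Xi=7n^2L/\delta$. There are a norm $\|\cdot\|$ on $\RR^n$, an open set $\WW$, and a measure $\omega$ on $\RR^n$ of mass at most one, such that:
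\begin{enumerate}
\item[(a)] $\PP(w\notin\WW)\le\delta$, and $\WW$ has diameter at most one in $\|\cdot\|$;
\item[(b)] $h^2(v)\le\TV(w,w+v)\le L\|v\|$ for all $v$;
\item[(c)] $|\xi^\top v|\le\Xi\|v\|$ for all $v$ and all $\xi$ in the support of $\omega$, and
\[
 \tfrac17\int\min\{1,(\xi^\top v)^2\}\,\omega(d\xi)\le h^2(v)\le2\int\min\{1,(\xi^\top v)^2\}\,\omega(d\xi)+2\delta .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Log-concavity gives $\int\sqrt{p(z)p(z')}\,dz\le\int p(\frac{z+z'}2)\,dz=2^n$ for every $z'$. Hence $\bar p=\sup p$ is finite and $\int\sqrt{\bar p\,p}\le2^n$. Put $s=L-n$. The complement of the convex set $\{p>\exp(-s)\bar p\}$ has probability at most $\exp(-s/2)\int\sqrt{\bar p\,p}\le\delta$. The set has positive finite volume, so it is bounded and its interior $\WW$ is nonempty. Its boundary is a null set. Let $\|\cdot\|$ be the norm whose open unit ball is $\WW-\WW$.

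(b) It suffices to treat $\|v\|<1$. For $\|v\|<\lambda<1$, write $v=\lambda(w_1-w_2)$ with $w_1,w_2\in\WW$. For all $z$ and $i=1,2$, log-concavity gives $p((1-\lambda)z+\lambda w_i)\ge\exp(-\lambda s)p(z)$. A change of variables yields
\[
 1-\TV(w,w+v)=\int\min\{p(z),p(z+v)\}\,dz\ge(1-\lambda)^n\exp(-\lambda s)\ge1-\lambda L .
\]
Now let $\lambda\downarrow\|v\|$.

(c) By Plancherel's theorem applied to $\sqrt p$, there is a probability measure $\omega_0$ with $h^2(v)=\int(1-\cos\xi^\top v)\,\omega_0(d\xi)$. Thus $h^2(v)\le2\int\min\{1,(\xi^\top v)^2\}\,d\omega_0$. Marginals of log-concave functions are log-concave~\cite{Prekopa}. Hence $1-h^2(v)=\int\sqrt{p(z)p(z+v)}\,dz$ is log-concave. It is maximal at zero, so $h$ is nondecreasing along rays. Using $1-\frac{\sin x}x\ge\frac17\min\{1,x^2\}$, we get
\[
 h^2(v)\ge\int_0^1h^2(\lambda v)\,d\lambda=\int\Big(1-\frac{\sin\xi^\top v}{\xi^\top v}\Big)d\omega_0\ge\tfrac17\int\min\{1,(\xi^\top v)^2\}\,d\omega_0 .
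\]
Choose vectors $v_1,\dots,v_n$ of unit norm with maximal determinant. By Cramer's rule, the unit ball has coordinates in $[-1,1]$ in this basis. Let $\omega$ be the restriction of $\omega_0$ to $\{\xi:\max_j|\xi^\top v_j|\le\Xi/n\}$. This gives the support property. The removed mass is at most $7\sum_jh^2(nv_j/\Xi)\le7n^2L/\Xi=\delta$.
\end{proof}

\subsection{Estimation on covered regressors}
Fix $N$. We may assume $N\ge8T$, since~\eqref{eq:main} is otherwise trivial. Put $\eta=N^{-2}$ and apply Lemma~\ref{lem:noise} with $\delta=\eta/(NT)$. All objects below serve only the analysis. Nets, ellipsoids and maximizers are chosen as measurable functions of the data.

Choose $\rho>0$ with $\PP(|\theta|_2\ge\rho/2)\le\eta$. Its value will not enter any bound. Let $\Phi_t(Z)$ be the regressor at time $t$ of a trajectory $Z$. For $\Delta\in\RR^d$ and $\Phi\in\RR^{n\times d}$, define the norms
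\[
 |\Delta|_e=\max\Big\{|\Delta|_2/\rho,\ \max_{i<e,\,t<T}\|\Phi_t(Z_i)\Delta\|\Big\},\qquad
 \|\Phi\|_e=\max_{|\Delta|_e\le1}\|\Phi\Delta\| .
\]
The membership set $\Theta_e$ consists of all $\vartheta$ with $|\vartheta|_2<\rho/2$ whose residuals $y-f-\Phi\vartheta$ lie in $\WW$ for all measurements before episode $e$. By Lemma~\ref{lem:noise}(a), $\Theta_e$ has diameter at most one in $|\cdot|_e$, and $\PP(\theta\notin\Theta_e)\le2\eta$ for $e\le N$.

A matrix $\Phi$ is \emph{covered at $e$} if $\|\Phi\|_e\le2d$. Let $\tau_e(Z)$ be the first $t$ for which $\Phi_t(Z)$ is not covered at $e$, and $\tau_e(Z)=T$ if there is none. Covered matrices stay covered, so $\tau_e(Z)$ is nondecreasing in $e$.

Now fix an episode $a\le N$. The \emph{stopped trajectory} is the part of $Z$ that precedes $y(\tau_a)$. It is all of $Z$ if $\tau_a=T$. Write $\bar P_\theta^\vartheta$ for its law given $\DD_a$, and put
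\[
 \varepsilon_e=\EE H^2\big(\bar P_\theta^{\theta_e},\bar P_{\theta_e}^{\theta_e}\big),\qquad a\le e\le N .
\]

\begin{lemma}\label{lem:est}
\begin{enumerate}
\item[(a)] There are a number $\beta\le Cd\Lambda$ and laws $Q_e$ of stopped trajectories, with $Q_e$ a function of $(\DD_e,\theta_e)$, such that $\sum_{e=a}^NH^2(\bar P_\theta^{\theta_e},Q_e)\le\beta$ with probability at least $1-5\eta$.
\item[(b)] $\sum_{e=a}^N\varepsilon_e\le Cd^2\Lambda^2$ and $\varepsilon_N\le Cd^2\Lambda^2/(N-a+1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: Likelihood bounds.} Put $\gamma=\delta/(2dL)$, $M=(3/\gamma)^d$ and $\beta=2\log(M/\eta)+2$. The set $\Theta_a$ lies in a unit ball of $|\cdot|_a$, so it has a nonempty $\gamma$-net $\mathcal N$ with at most $M$ points. Let $\mathcal L_e(\vartheta)$ be the product of $p(y-f-\Phi\vartheta)$ over the stopped trajectories of episodes $a,\dots,e-1$. Let $\hat\theta_e$ maximize $\mathcal L_e$ on $\mathcal N$. Let $Q_e$ be the mixture of the laws $\bar P_\vartheta^{\theta_e}$, $\vartheta\in\mathcal N$, with weights proportional to $\mathcal L_e(\vartheta)$, or equal weights if all of these vanish. Define
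\[
 D_e(\Delta)=\sum_{i=a}^{e-1}\ \sum_{t<\tau_a(Z_i)}h^2(\Phi_t(Z_i)\Delta).
\]

Condition on $\DD_a$ and on a value $\theta\in\Theta_a$. Take $\bar\theta\in\mathcal N$ within $\gamma$ of $\theta$. Consider the modified process in which the measurements before time $\tau_a$ in episodes $a,\dots,N$ are generated with $\bar\theta$. All other kernels, including the rule for drawing $\theta_e$, are unchanged. By Lemma~\ref{lem:noise}(b), each modified kernel changes by at most $2dL\gamma=\delta$ in total variation. The two processes thus differ by at most $NT\delta=\eta$.

We use a standard likelihood bound. Suppose that successive observations have conditional densities $p_j$, and that $p'_j$ are densities determined by the past. Then $\prod_j\sqrt{p'_j/p_j}\exp(H^2(p_j,p'_j))$ is a nonnegative supermartingale, because $(1-x)\exp(x)\le1$. By the maximal inequality, with probability at least $1-\zeta$ all partial sums satisfy
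\begin{equation}\label{eq:ville}
 \sum_jH^2(p_j,p'_j)\le\tfrac12\sum_j\log(p_j/p'_j)+\log(1/\zeta).
\end{equation}
We apply this twice in the modified process. First take stopped trajectories as observations, with alternatives $Q_e$ and $\zeta=\eta$. The product of the ratios $p'_j/p_j$ telescopes to $\sum_{\vartheta\in\mathcal N}\mathcal L_{N+1}(\vartheta)/(|\mathcal N|\mathcal L_{N+1}(\bar\theta))\ge1/M$. Then take single measurements as observations, with each $\vartheta\in\mathcal N$ as the alternative and $\zeta=\eta/M$, and use $\mathcal L_e(\hat\theta_e)\ge\mathcal L_e(\bar\theta)$. With probability at least $1-2\eta$ we obtain
\[
 \sum_{e=a}^NH^2(\bar P_{\bar\theta}^{\theta_e},Q_e)\le\log(M/\eta),\qquad
 \max_{a\le e\le N}D_e(\bar\theta-\hat\theta_e)\le\log(M/\eta).
\]
Returning to the original process costs probability $\eta$, and the event $\theta\notin\Theta_a$ costs $2\eta$. By the triangle inequality, replacing $\bar\theta$ by $\theta$ turns both bounds into $2\log(M/\eta)+2NT\delta\le\beta$. This proves (a).

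It also shows that the set $\{\vartheta\in\Theta_a:D_e(\vartheta-\hat\theta_e)\le\beta\}$ contains $\theta$ with probability at least $1-5\eta$. This set is determined by $\DD_e$, so it contains $\theta_e$ with the same probability. Hence, for each $e$, the error $\Delta_e=\theta_e-\theta$ satisfies with probability at least $1-10\eta$
\begin{equation}\label{eq:conf}
 |\Delta_e|_a\le1,\qquad D_e(\Delta_e)\le4\beta .
\end{equation}

\emph{Step 2: Weighted Gram matrices.} By John's theorem there is a matrix $V_a\succ0$ with $\Delta^\top V_a\Delta\le|\Delta|_a^2\le d\,\Delta^\top V_a\Delta$ for all $\Delta$. Let $\omega_Z$ be the sum, over $t<\tau_a(Z)$, of the images of $\omega$ under $\xi\mapsto\Phi_t(Z)^\top\xi$. This measure on $\RR^d$ has mass at most $T$. The regressors involved are covered at $a$, so $\phi^\top V_a^{-1}\phi\le4d^3\Xi^2$ on its support. With $B=28\beta+1$, define
\[
 V_{e+1}=V_e+\int\frac{\phi\phi^\top}{1+B\phi^\top V_e^{-1}\phi}\,\omega_{Z_e}(d\phi),\qquad
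 W_e(Z)=\min\Big\{1,\int\min\{1,B\phi^\top V_e^{-1}\phi\}\,\omega_Z(d\phi)\Big\}.
\]
We claim that~\eqref{eq:conf} implies $A:=\Delta_e^\top V_e\Delta_e\le B$. Suppose that $A>B$. For $i<e$ we have $V_i\preceq V_e$, so $(\phi^\top\Delta_e)^2\le A\,\phi^\top V_i^{-1}\phi$. Therefore
\[
 \frac{(\phi^\top\Delta_e)^2}{1+B\phi^\top V_i^{-1}\phi}\le\min\Big\{(\phi^\top\Delta_e)^2,\frac AB\Big\}\le\frac AB\min\{1,(\phi^\top\Delta_e)^2\}.
\]
Integrate, sum over $i$, and use Lemma~\ref{lem:noise}(c). This gives $A\le1+7D_e(\Delta_e)A/B\le1+28\beta A/B$, that is, $A\le B$. The claim follows.

By the claim and Lemma~\ref{lem:noise}(c), the event~\eqref{eq:conf} implies for every trajectory $Z$ that
\begin{equation}\label{eq:width}
 \min\Big\{1,\sum_{t<\tau_a(Z)}h^2(\Phi_t(Z)\Delta_e)\Big\}\le2W_e(Z)+2\eta .
\end{equation}

\emph{Step 3: Summation.} Put $s_e=\operatorname{tr}(V_e^{-1}(V_{e+1}-V_e))$. From $\min\{1,x\}\le2x/(1+x)\le2\log(1+x)$ we get
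\[
 W_e(Z_e)\le2B\min\{1,s_e\}\le4B\log(1+s_e)\le4B\log\frac{\det V_{e+1}}{\det V_e}.
\]
Since $V_{N+1}\preceq(1+4d^3\Xi^2NT)V_a$, it follows that $\sum_eW_e(Z_e)\le Cd^2\Lambda^2$.

Let $r_e=\EE W_e(Z_e)$ and $r_e^*=\EE W_e(Z^*)$. Apply Lemma~\ref{lem:chain} with each of $\bar P_\theta^{\theta_e}$ and $\bar P_{\theta_e}^{\theta_e}$ in the role of $P$. With~\eqref{eq:width} and~\eqref{eq:match}, this gives
\[ \varepsilon_e\le24\min\{r_e,r_e^*\}+34\eta, \]
which proves the first bound in (b). By~\eqref{eq:match} and~\eqref{eq:hell}, $r_e^*\le2r_e+4\varepsilon_e$, so also $\sum_er_e^*\le Cd^2\Lambda^2$. The sequence $r_e^*$ is nonincreasing because $V_e$ is nondecreasing. Thus $r_N^*\le Cd^2\Lambda^2/(N-a+1)$, which proves the second bound.
\end{proof}

\subsection{Covering the first uncovered regressor}
\begin{lemma}[Pivoting]\label{lem:pivot}
Let $|\cdot|$ and $|\cdot|'$ be norms on $\RR^d$ and $\Psi$ a matrix with $|\Delta|'\ge\max\{|\Delta|,\|\Psi\Delta\|\}$ for all $\Delta$. Let $S$ be a subspace, $\kappa\ge1$, and $v$ a vector with $|v|=1$ and $\lambda:=\|\Psi v\|\ge3\kappa$. Suppose that a matrix $\Phi$ satisfies $\|\Phi v\|\le\lambda$, and that $\|\Psi z\|\le\kappa|z|$ and $\|\Phi z\|\le\kappa|z|$ for all $z\in S$. Then $\|\Phi\Delta\|\le5\kappa|\Delta|'$ for all $\Delta\in S+\RR v$.
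\end{lemma}
\begin{proof}
Let $\Delta=z+sv$ with $z\in S$ and $|\Delta|'\le1$. Then $|z|\le1+|s|$ and $\lambda|s|\le\|\Psi\Delta\|+\|\Psi z\|\le1+\kappa(1+|s|)$. Since $\lambda-\kappa\ge1+\kappa$, this gives $|s|\le1$. Consequently $|z|\le2$ and $\lambda|s|\le3\kappa$, so $\|\Phi\Delta\|\le\kappa|z|+\lambda|s|\le5\kappa$.
\end{proof}
The conclusion does not depend on $\lambda$. This is where the scale drops out.

\begin{lemma}\label{lem:rec}
Let $1\ge q_0\ge\dots\ge q_K\ge0$ and $A\ge1$. If $q_{i+l}\le q_i/4+A/l$ whenever $i\ge0$, $l\ge1$ and $i+l\le K$, then $q_k\le8A/k$ for $1\le k\le K$.
\end{lemma}
\begin{proof}
Induction with $i=l=2^j$ gives $q_{2^j}\le4A/2^j$. The rest follows from monotonicity.
\end{proof}

Keep $a$ fixed. Let $X(Z)=\Phi_{\tau_a(Z)}(Z)$ if $\tau_a(Z)<T$, and $X(Z)=0$ otherwise. This matrix is a function of the stopped trajectory. Put $X_e=X(Z_e)$ and $X^*=X(Z^*)$. Note that $|\Delta|_{e+1}\ge\|X_e\Delta\|$ for all $\Delta$.

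\begin{lemma}\label{lem:cover}
There is a number $\Gamma=Cd^2\Lambda^2\ge1$ such that $\PP(X^*\text{ is not covered at }a+k)\le\Gamma/k$ whenever $k\ge1$ and $a+k\le N$.
\end{lemma}
\begin{proof}
We may assume $k\ge2$.

\emph{Step 1: Levels.} We construct subspaces $S_{e,0},\dots,S_{e,d}$ of $\RR^d$ with $\dim S_{e,j}=j$, determined by $\DD_e$. They need not be nested. For $e=a$ they are arbitrary. Define
\[
 \|\Phi\|_{e,j}=\max\{\|\Phi\Delta\|:\Delta\in S_{e,j},\ |\Delta|_e\le1\},\qquad
 \lev_e(\Phi)=\max\{j:\|\Phi\|_{e,i}\le5^i\text{ for all }i\le j\}.
\]
A matrix of level $d$ satisfies $\|\Phi\|_e\le5^d$. The \emph{score} of a matrix of level $j<d$ is $\|\Phi\|_{e,j+1}$, which exceeds $5^{j+1}$. We say that $\Psi$ \emph{dominates} $\Phi$ at $e$ if both have the same level $j<d$ and the score of $\Psi$ is at least that of $\Phi$.

If $X_e$ has level $d$, all subspaces are kept. Otherwise let $j$ be its level and $\lambda$ its score, attained at $v\in S_{e,j+1}$ with $|v|_e=1$. Then $v\notin S_{e,j}$, because $\lambda>5^j$. Set $S_{e+1,j+1}=S_{e,j}+\RR v$ and keep the other subspaces. The construction has the following property:
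\begin{equation}\label{eq:promote}
 \lev_{e+1}(\Phi)\ge\lev_e(\Phi)\text{ for all }\Phi,\text{ with strict inequality if $X_e$ dominates $\Phi$ at $e$.}
\end{equation}
To see this, note that the norms $\|\Phi\|_{e,i}$ of the unchanged subspaces do not increase. If $\Phi$ has level greater than $j$, or is dominated by $X_e$, then $\|\Phi\|_{e,j}\le5^j$ and $\|\Phi v\|\le\lambda$. Lemma~\ref{lem:pivot}, with the norms $|\cdot|_e$ and $|\cdot|_{e+1}$, $\Psi=X_e$, $S=S_{e,j}$ and $\kappa=5^j$, then gives $\|\Phi\|_{e+1,j+1}\le5^{j+1}$.

\emph{Step 2: Reaching level $d$.} Let $q_e=\PP(\lev_e(X^*)<d)$, which is nonincreasing. Consider a window $e_0\le e<e_0+l$ with $a\le e_0$ and $e_0+l\le N$. Sums in this step run over the window. Let $G_e$ be the random set of stopped trajectories $Z$ for which $X(Z)$ dominates $X^*$ at $e$. The matrices $X_e$ and $X^*$ both depend on $\theta$, so symmetry does not apply to them directly. We therefore bound $\sum_e\EE Q_e(G_e)$ from above and from below.

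By~\eqref{eq:promote}, $X^*$ is dominated by $X_e$ in at most $d$ episodes. Moreover, all $G_e$ are empty unless $\lev_{e_0}(X^*)<d$. Given $(\DD_e,\theta,\theta_e,Z^*)$, the stopped trajectory of episode $e$ has law $\bar P_\theta^{\theta_e}$. Hence $\sum_e\EE\bar P_\theta^{\theta_e}(G_e)\le d\,q_{e_0}$. By~\eqref{eq:hell},
\[
 Q_e(G_e)\le2\bar P_\theta^{\theta_e}(G_e)+4\cdot\one\{\lev_{e_0}(X^*)<d\}\,H^2(\bar P_\theta^{\theta_e},Q_e).
\]
Summing and using Lemma~\ref{lem:est}(a) yields
\begin{equation}\label{eq:upper}
 \sum_e\EE Q_e(G_e)\le(2d+4\beta)\,q_{e_0}+20\,l\eta .
\end{equation}

For the lower bound, condition on $\DD_e$. Let $\mu_e$ be the conditional law of $X^*$. Let $\nu_e$ be the law of $X$ under $Q_e$, averaged over $\theta_e$. Since $\theta_e$ and $X^*$ are conditionally independent, $\EE[Q_e(G_e)\mid\DD_e]$ is the $\mu_e\otimes\nu_e$-measure of the pairs in which the second matrix dominates the first. Let $m_e$ be the measure whose density is the minimum of the densities of $\mu_e$ and $\nu_e$. Then $\mu_e\otimes\nu_e\ge m_e\otimes m_e$. Of two matrices with the same level $j<d$, at least one dominates the other. By symmetry and Cauchy--Schwarz,
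\begin{equation}\label{eq:lower}
 \EE[Q_e(G_e)\mid\DD_e]\ge\frac12\sum_{j<d}m_e(\lev_e=j)^2\ge\frac{m_e(\lev_e<d)^2}{2d}.
\end{equation}
The inequality $x\le2\min\{x,x'\}+2(\sqrt x-\sqrt{x'})^2$ gives
\[ \mu_e(\lev_e<d)\le2m_e(\lev_e<d)+4H^2(\mu_e,\nu_e). \]
By~\eqref{eq:match}, convexity and the triangle inequality,
\[
 \EE H^2(\mu_e,\nu_e)\le\EE H^2(\bar P_{\theta_e}^{\theta_e},Q_e)\le2\varepsilon_e+2\EE H^2(\bar P_\theta^{\theta_e},Q_e).
\]
By Lemma~\ref{lem:est}, these terms sum to at most $D=Cd^2\Lambda^2$. The average of $\EE m_e(\lev_e<d)$ over the window is therefore at least $\frac12(q_{e_0+l}-4D/l)$. Jensen's inequality, \eqref{eq:lower} and~\eqref{eq:upper} now give
\[
 \frac l{8d}\Big(q_{e_0+l}-\frac{4D}l\Big)_+^2\le(2d+4\beta)\,q_{e_0}+20\,l\eta .
\]
Take square roots, and use $\sqrt{xq}\le q/4+x$, $\beta\le Cd\Lambda$ and $\sqrt\eta\le1/l$. This yields $q_{e_0+l}\le q_{e_0}/4+Cd^2\Lambda^2/l$. With $b=a+\lfloor k/2\rfloor$, Lemma~\ref{lem:rec} gives
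\begin{equation}\label{eq:coarse}
 \PP(\|X^*\|_b>5^d)\le q_b\le Cd^2\Lambda^2/k .
\end{equation}

\emph{Step 3: Removing the factor $5^d$.} Let $K_b$ be the unit ball of $|\cdot|_b$. For $e\ge b$ define
\[
 \mathcal C_e=\Big\{\Phi:\ \|\Phi\|_b\le5^d,\ \max_{\Delta\in K_e}\|\Phi\Delta\|>2d\Big\}.
\]
If $X_e\in\mathcal C_e$, make the cut $K_{e+1}=K_e\cap\{\Delta:\|X_e\Delta\|\le1\}$. Otherwise let $K_{e+1}=K_e$. Each $K_e$ is convex and symmetric. It contains $5^{-d}K_b$ and the unit ball of $|\cdot|_e$.

Every cut removes at least half of the volume. Indeed, there are $v\in K_e$ and a linear functional $\psi$ with $|\psi(\Delta)|\le\|X_e\Delta\|$ for all $\Delta$ and $\lambda:=\psi(v)>2d$. The set $v/\lambda+(1-1/\lambda)(K_e\cap\{\psi>0\})$ lies in $K_e\cap\{\psi>1\}$. This set and its reflection are removed, and together they make up a fraction $(1-1/\lambda)^d\ge1/2$ of $K_e$. Since $K_e\supseteq5^{-d}K_b$, there are at most $d^2\log_25\le3d^2$ cuts.

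The sets $\mathcal C_e$ are decreasing and determined by $\DD_e$. By~\eqref{eq:match} and~\eqref{eq:hell}, $\PP(X^*\in\mathcal C_e)\le2\PP(X_e\in\mathcal C_e)+4\varepsilon_e$. Summing over $b\le e<a+k$ and using Lemma~\ref{lem:est}(b) gives
\[
 \tfrac k2\,\PP(X^*\in\mathcal C_{a+k})\le6d^2+4\sum_e\varepsilon_e\le Cd^2\Lambda^2 .
\]
If $\|X^*\|_b\le5^d$ and $X^*\notin\mathcal C_{a+k}$, then $X^*$ is covered at $a+k$. Together with~\eqref{eq:coarse}, this proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $\chi_e=\PP(\tau_e(Z^*)<T)$, which is nonincreasing. If the first regressor of $Z^*$ that is uncovered at $a$ is covered at $a+k$, then $\tau_{a+k}(Z^*)>\tau_a(Z^*)$. Lemma~\ref{lem:cover} therefore gives
\[
 \PP\big(\tau_{a+k}(Z^*)>\tau_a(Z^*)\big)\ge\chi_a-\Gamma/k\qquad\text{whenever }a+k\le N .
\]
Apply this to $4T$ consecutive blocks of length $k$, starting at an episode $e$ with $e+4Tk\le N$. The time $\tau(Z^*)$ increases at most $T$ times, and it cannot increase at all unless $\tau_e(Z^*)<T$. Hence $4T(\chi_{e+4Tk}-\Gamma/k)\le T\chi_e$, that is,
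\[ \chi_{e+4Tk}\le\chi_e/4+\Gamma/k . \]
Apply Lemma~\ref{lem:rec} to the sequence $j\mapsto\chi_{1+4Tj}$, and choose $a=1+4T\lfloor N/(8T)\rfloor$. Then $N-a+1\ge N/2$, so together with Lemma~\ref{lem:est}(b) we obtain
\begin{equation}\label{eq:final}
 \chi_a\le CTd^2\Lambda^2/N,\qquad\varepsilon_N\le Cd^2\Lambda^2/N .
\end{equation}

Consider the two joint laws of $(\DD_N,\theta,\theta_N)$ and a stopped trajectory, drawn from $\bar P_\theta^{\theta_N}$ and from $\bar P_{\theta_N}^{\theta_N}$ respectively. Their squared Hellinger distance is $\varepsilon_N$. The function $g'=g\cdot\one\{\tau_a=T\}$ depends on the trajectory only through its stopped part. By~\eqref{eq:match} and~\eqref{eq:hell},
\begin{equation}\label{eq:exit}
 \big|\EE g'(\theta_N,Z_N)-\EE g'(\theta,Z^*)\big|\le2\sqrt{2\varepsilon_Ng^*}+2\varepsilon_N,\qquad
 \PP(\tau_a(Z_N)<T)\le2\chi_a+4\varepsilon_N .
\end{equation}
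Since $0\le g-g'\le\one\{\tau_a<T\}$, the bound~\eqref{eq:main} follows from~\eqref{eq:final} and~\eqref{eq:exit}.\qed

\subsection{Proofs of Theorems~\ref{thm:regret} and~\ref{thm:unsafe}}\label{app:cor}
Apply Theorem~\ref{thm:main} to each episode $e\le N$, with $g=R$ or with $g$ the indicator of an unsafe trajectory. Since $\sum_{e\le N}e^{-1/2}\le2\sqrt N$ and $\sum_{e\le N}e^{-1}\le\Lambda$, this gives Theorem~\ref{thm:regret}(a) and Theorem~\ref{thm:unsafe}.

For Theorem~\ref{thm:regret}(b), we bound the regret of a single episode $N\ge8T$, with $a$ as in~\eqref{eq:final}. Let $J=\sum_{t<\tau_a}r(t)$, which is a function of the stopped trajectory. The event $\{t<\tau_a\}$ is determined before $w(t)$ is drawn. For any controller and any plant parameter in the support of the prior, we therefore have
\[
 |\EE R-\EE J|\le Tc_R\,\PP(\tau_a<T),\qquad\EE J^2\le2T^2c_R^2+2T\sigma_R^2 .
\]
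By Cauchy--Schwarz, $|\EE_PJ-\EE_QJ|\le\sqrt2H(P,Q)\big(\sqrt{\EE_PJ^2}+\sqrt{\EE_QJ^2}\big)$. With~\eqref{eq:match} and~\eqref{eq:exit}, the regret of episode $N$ is at most
\[
 4(Tc_R+\sigma_R\sqrt T)\sqrt{\varepsilon_N}+Tc_R(3\chi_a+4\varepsilon_N).
\]
Insert~\eqref{eq:final} and sum over the episodes. The first $8T$ episodes contribute at most $16T^2c_R$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $p(w)=\cos^2(\pi w/2)$ on $[-1,1]$, where $\pi$ is here the usual constant. This density is log-concave, and $h^2(v)\le\frac{v^2}2\int((\sqrt p)')^2\le2v^2$.

We use Assouad's argument in the following form. Let $b$ be uniform on $\{\pm1\}^d$. Suppose that $b$ enters a finite sequential experiment only through at most $k$ observations $\gamma s^\top b/d+w$, up to known shifts, with adaptively chosen $s\in\{\pm1\}^d$. Flipping one coordinate of $b$ changes each mean by $2\gamma/d$. By Lemma~\ref{lem:chain}, it changes the law of the experiment by at most $14\gamma\sqrt k/d$ in total variation. Averaging over the coordinates, every output $\hat s\in[-1,1]^d$ satisfies
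\begin{equation}\label{eq:assouad}
 \EE[\hat s^\top b/d]\le14\gamma\sqrt k/d .
\end{equation}

(a) Put $k=\max\{1,\lfloor(d/224)^2\rfloor\}$, $N_0=\lceil kT/4\rceil$ and $M=\max\{3d,200N_0T\}$. Let $\UU$ consist of the vectors $u=\sum_{t<T}M^{-t}s_t$ with $s_t\in\{\pm1\}^d$. The digits $s_t=s_t(u)$ are unique. Let $\theta=\sum_{t<T}M^{-t}b_t$ be uniform on $\UU$. Take $\XX=[-1,1]$, $x(0)=0$ and
\[
 x(t+1)=w(t)+\begin{cases}\frac4dM^t\,s_t(u(t))^\top(\theta-u(t)),&x(t)\in\XX,\\[2pt] 3,&x(t)\notin\XX.\end{cases}
\]
The control law $u(t)=\vartheta$ steers the predicted state to zero and has $\alpha=0$.

In the first case, the mean is $\frac4d\sum_jM^{t-j}s_t^\top(b_j-s_j)$. The terms with $j>t$ contribute at most $16/M$ in absolute value. Deleting them changes the law of the first $N_0$ episodes by at most $32N_0T/M\le1/6$ in total variation. We analyze these episodes for the system without those terms.

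Call an episode an \emph{attempt} at step $t$ if $x(t)\in\XX$. The attempt is a \emph{success} if also $x(t+1)\in\XX$, which requires a mean in $[-2,2]$. The terms with $j<t$ sum to an integer multiple of $4M/d\ge12$. The term with $j=t$ equals $4(s_t^\top b_t/d-1)\in[-8,0]$. A success therefore requires $s_t^\top b_t/d\ge1/2$.

Let $E_t$ be the event that one of the first $k$ attempts at step $t$ succeeds. Condition on all $b_j$ with $j\ne t$. Up to the first success at step $t$, no later step is attempted, so $b_t$ enters only through the attempts at step $t$. Stop at that success or after $k$ attempts. Output the successful digit $s_t$, or zero if there is none. Then~\eqref{eq:assouad} with $\gamma=4$ gives $\PP(E_t)\le112\sqrt k/d$, which is at most $1/2$ for $d\ge224$. For $d<224$ we have $k=1$, and $\PP(E_t)\le1/2$ holds by symmetry, because the input of the first attempt is independent of $b_t$.

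By Markov's inequality, with probability at least $1/3$ at least $T/4$ of the events $E_t$ fail. A safe episode needs a success at every step, and each episode contains at most one failed attempt. On this event, any safe episode is thus preceded by at least $kT/4$ unsafe ones, so the first $N_0$ episodes are all unsafe. In the original system this has probability at least $1/3-1/6=1/6$. Since $k\ge cd^2$, part (a) follows.

(b) With $R$ the indicator of a safe trajectory, part (a) gives $\CR(N)\ge c\min\{N,Td^2\}$. For a second problem, let $\theta$ be uniform on $\UU=\{\pm1\}^d$ and put $\gamma=\min\{1,d/(28\sqrt N)\}$. Take $x(1)=\gamma u(0)^\top\theta/d+w(0)$ and $x(t+1)=w(t)$ for $t\ge1$. Use the control law $u=\vartheta$ and the return $R=(x(1)+2)/4\in[0,1]$. By~\eqref{eq:assouad}, $\EE[u(0)^\top\theta/d]\le1/2$ in each of the first $N$ episodes, whereas the oracle attains the value one. Hence $\CR(N)\ge N\gamma/8\ge c\min\{N,d\sqrt N\}$. Taking the problem with the larger of the two bounds proves (b).\qed

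\end{document}
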